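\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Proof of the Asymptotic Optimality of Minmax Hazard Rate Twisting for Independent Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hazard rate twisting is an Importance Sampling (IS) technique for the right tail of a sum of independent random variables (RVs). Ben Rached, Benkhelifa, Kammoun, Alouini, and Tempone chose its parameter by a minmax rule. They proved that this choice is asymptotically optimal for subexponential RVs with eventually concave hazard functions, and later removed these two conditions. In this paper, we prove the result in a few lines, for any fixed number of independent positive RVs with densities whose sum is unbounded. The closed form of the minmax parameter is never substituted into the estimator. We only use that its worst-case likelihood ratio is at most that of any constant parameter, and we bound the latter by a known inclusion of events. Under the same assumptions, this comparison also gives an explicit bound on the relative variance for small probabilities. It further shows that, as the threshold grows, the minmax parameter asymptotically attains the smallest second moment among all twisting parameters.
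\end{abstract}

\section{Introduction}

Sums of Random Variables (RVs) describe many quantities in wireless communications, such as the output of a diversity combiner or the total interference at a receiver \cite{simon}. Their tail probabilities seldom have a closed form, and they are often too small to be reached by naive Monte Carlo simulation. Importance Sampling (IS) addresses this by drawing from a distribution under which the rare event is frequent, and weighting each sample by a likelihood ratio \cite{rubino}.

For light tails, the classical sampling distribution is obtained by exponential twisting \cite{sadowsky}. For heavy tails, the authors in \cite{juneja} proposed to twist the hazard rate, and proved asymptotic optimality for independent and identically distributed (i.i.d) subexponential summands under regularity conditions. More general functions of the inputs were treated in \cite{huang} through the Laplace principle. In \cite{source}, Ben Rached \emph{et al.} introduced a minmax twisting parameter for non-identically distributed summands. Their main theorem states that it is asymptotically optimal when the summands are independent and subexponential, and each hazard function is concave beyond some point. A variant which twists only the heaviest summands was studied in \cite{improved}, and the left tail was considered in \cite{unified}. The work closest to the present one is \cite{general}, where the authors of \cite{source} extended their theorem to independent summands with arbitrary tails.

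In this paper, we give a simpler proof of the main theorem of \cite{source}, with the same estimator and the same parameter. As in \cite{general}, neither subexponentiality nor concavity is needed. Section II fixes the notation and compares our argument with the earlier ones. Section III contains the proof. Section IV draws three further conclusions, none of which is needed for the theorem.

\section{Mathematical Background}

\subsection{Problem Setting}

Let $N$ be fixed, and let $X=(X_1,\dots,X_N)$ have independent positive components with densities $f_i$ and distribution functions $F_i$. The quantity to be estimated is
\begin{equation}
\alpha=\Prob(S_N>\gamma),\qquad S_N=X_1+\dots+X_N,
\end{equation}
which tends to $0$ as the threshold $\gamma$ goes to infinity. We assume throughout that $S_N$ is unbounded, that is, $\alpha>0$ for every $\gamma$. This is needed to state the optimality criterion, and it is automatic for subexponential summands.

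The hazard function of $X_i$ is $\Lambda_i=-\log(1-F_i)$, with values in $[0,\infty]$. By independence, the joint tail of $X$ is
\begin{equation}\label{G}
G(x)=\Prob(X_i>x_i\text{ for all }i)=e^{-\sum_{i}\Lambda_i(x_i)}.
\end{equation}

\subsection{Importance Sampling}

Hazard rate twisting by $\theta\in(0,1)$ samples the components independently from the densities $(1-\theta)f_ie^{\theta\Lambda_i}$, taken to be zero where $F_i=1$ \cite{juneja}. We write $\E_\theta$ for the expectation under this distribution, and $\E$ for the original one. The likelihood ratio and the output of one simulation run are
\begin{equation}\label{L}
L_\theta(x)=\frac{G(x)^\theta}{(1-\theta)^N},\qquad
T_\theta=L_\theta(X)\,\mathbf{1}_{(S_N>\gamma)}.
\end{equation}
We have $\E_\theta[T_\theta]=\alpha$, and hence $\E_\theta[T_\theta^2]\geq\alpha^2$. A choice $\theta=\theta(\gamma)$ is called asymptotically optimal if
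\begin{equation}\label{opt}
\lim_{\gamma\to\infty}\frac{\log\E_\theta[T_\theta^2]}{\log\alpha}=2.
\end{equation}

\subsection{Main Contributions}

The parameter of \cite{source} is $\theta^*=1-N/A$, where $A$ is the infimum of $\sum_i\Lambda_i(x_i)$ subject to $\sum_ix_i\geq\gamma$. The proof in \cite{source} substitutes this formula into the likelihood ratio, which gives
\begin{equation}\label{old}
\E_{\theta^*}[T_{\theta^*}^2]\leq(A/N)^{2N}e^{2N-2A}.
\end{equation}
It must then relate the growth of $A$ to the decay of $\alpha$. A first lemma locates the minimizers through concavity, extreme points, and an induction on the dimension. A second lemma derives the asymptotics of $A$ from a Lipschitz estimate.

The proof in \cite{general} is shorter. We describe it from memory, as its full text was not available to us. It observes that exceeding a minimizer in every coordinate forces the sum to exceed the threshold, so that $\alpha\geq e^{-A}$ and $A\to\infty$. It then derives \eqref{old}, checks that the logarithm of this bound is eventually negative, divides it by the bound on $\log\alpha$, and evaluates the limit of the resulting function of $A$. We use the same inclusion of events. Both this idea and the removal of the tail conditions should be credited to \cite{general}.

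Our contributions are the following:
\begin{itemize}
\item We replace the bound \eqref{old} and its asymptotic analysis by one comparison, between $\theta^*$ and a parameter $\theta$ which does not depend on $\gamma$. The factor $(1-\theta)^{-N}$ is then a constant, and $\alpha$ is the only quantity that varies. No minimizer is selected, and no growth rate of $A$ or $\theta^*$ is tracked.
\item We deduce that the relative second moment is at most $(e\log(1/\alpha)/N)^N$ whenever $\alpha<e^{-N}$. This order is exact for i.i.d subexponential summands.
\item We prove that the second moment at $\theta^*$ is asymptotically equivalent to its infimum over $\theta\in(0,1)$. This near-optimality was examined numerically in \cite{source}.
\end{itemize}

\section{Minmax Hazard Rate Twisting}

\subsection{General Approach}

We first recall the definition of the parameter from \cite{source}. Let
\begin{equation*}
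D=\Big\{x\in(0,\infty)^N:\sum_{i}x_i\geq\gamma\Big\},\quad
A=\inf_{x\in D}\sum_{i}\Lambda_i(x_i).
\end{equation*}
The value $A$ is finite, since $\alpha>0$ and each $\Lambda_i(X_i)$ is finite almost surely. The minmax parameter is the $\theta\in(0,1)$ which minimizes the worst-case likelihood ratio
\begin{equation}\label{worst}
\sup_DL_\theta=(1-\theta)^{-N}e^{-\theta A}.
\end{equation}
The logarithm of \eqref{worst} has the increasing derivative $N/(1-\theta)-A$. Hence this parameter exists when $A>N$, and equals
\begin{equation}\label{theta}
\theta^*=1-N/A.
\end{equation}

\subsection{Asymptotic Optimality Criterion}

\begin{theorem}\label{main}
Let $X_1,\dots,X_N$ be independent positive RVs with densities, whose sum is unbounded. Then the minmax parameter \eqref{theta} lies in $(0,1)$ whenever $\alpha<e^{-N}$, and it satisfies the asymptotic optimality criterion \eqref{opt}.
\end{theorem}

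\begin{proof}
If $x\in D$ and $X_i>x_i$ for all $i$, then $S_N>\gamma$. Thus
\begin{equation}\label{incl}
G\leq\alpha\quad\text{on }D.
\end{equation}
In particular $A>N$ when $\alpha<e^{-N}$, so that $\theta^*$ lies in $(0,1)$ and minimizes \eqref{worst}. For every $\theta\in(0,1)$, we then have
\begin{equation}\label{chain}
T_{\theta^*}\leq\sup_DL_{\theta^*}\leq\sup_DL_\theta\leq\frac{\alpha^\theta}{(1-\theta)^N},
\end{equation}
where the last step is \eqref{incl} inserted in \eqref{L}. Therefore
\begin{equation*}
\alpha^2\leq\E_{\theta^*}[T_{\theta^*}^2]\leq(1-\theta)^{-2N}\alpha^{2\theta}.
\end{equation*}
Keep $\theta$ fixed and let $\gamma\to\infty$. Since $\alpha\to0$, every limit point of $\log\E_{\theta^*}[T_{\theta^*}^2]/\log\alpha$ lies in $[2\theta,2]$. As $\theta<1$ is arbitrary, the limit is $2$.
\end{proof}

\begin{remark}
Theorem~\ref{main} contains \cite[Theorem 1]{source}, whose summands are independent, positive, and unbounded, and have densities. The form of the sum enters only through \eqref{incl}. The proof is therefore unchanged if the sum is replaced, in $\alpha$ and in $D$, by a measurable real function which strictly increases when all its arguments do, provided that $\alpha>0$ for all $\gamma$. The maximum and the product are examples.
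\end{remark}

\section{Applications}

In this section, we keep the assumptions of Theorem~\ref{main} and suppose that $\alpha<e^{-N}$. We write
\begin{equation*}
\ell=\log(1/\alpha),\quad
m(\theta)=\E_\theta[T_\theta^2]=\E\big[L_\theta(X)\mathbf{1}_{(S_N>\gamma)}\big].
\end{equation*}
By \eqref{incl}, we have $A\geq\ell>N$.

\subsection{Number of Simulation Runs}

The parameter $\theta$ in \eqref{chain} is never used for sampling, so it may depend on the unknown $\alpha$.

\begin{corollary}\label{explicit}
If $\alpha<e^{-N}$, then
\begin{equation}\label{rate}
T_{\theta^*}\leq\Big(\frac{e\ell}{N}\Big)^N\alpha
\quad\text{and}\quad
\frac{m(\theta^*)}{\alpha^2}\leq\Big(\frac{e\ell}{N}\Big)^N.
\end{equation}
\end{corollary}

\begin{proof}
Take $\theta=1-N/\ell$ in \eqref{chain}, for which $\alpha^\theta=e^N\alpha$. This is the first bound. Multiplying it by $T_{\theta^*}$ and taking expectations gives the second.
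\end{proof}

Consequently, the average of $M$ independent runs has relative standard deviation at most $\epsilon$ as soon as $M\geq\epsilon^{-2}(e\ell/N)^N$. This number depends on the distributions only through $\alpha$.

\subsection{Weibull and Log-Normal Distributions}

Theorem~\ref{main} and Corollary~\ref{explicit} apply to any sum of independent Weibull and Log-normal RVs, with no property of the hazard functions to verify. The next result shows that the power of $\ell$ in \eqref{rate} cannot be lowered for i.i.d Log-normal RVs, or for i.i.d Weibull RVs with shape parameter below $1$.

\begin{proposition}
If the summands are moreover i.i.d and subexponential, then
\begin{equation*}
\liminf_{\gamma\to\infty}\frac{m(\theta^*)}{\alpha^2\ell^N}\geq\frac{1}{N^2(2N)^N}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $q=\Prob(X_1>\gamma)$. Under the original distribution, the RVs $U_i=1-F_i(X_i)$ are independent and uniform on $(0,1)$, and $G(X)=\prod_iU_i$. The event $U_1<q$ implies $X_1>\gamma$, and hence $S_N>\gamma$. Since $G^{\theta^*}\geq G$, we obtain
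\begin{equation*}
m(\theta^*)\geq\Big(\frac AN\Big)^N\E\Big[\mathbf{1}_{(U_1<q)}\prod_iU_i\Big]
=\Big(\frac A{2N}\Big)^Nq^2.
\end{equation*}
Finally $A\geq\ell$, and $\alpha\sim Nq$ by the definition of subexponentiality.
\end{proof}

\subsection{Near-Optimality of the Minmax Parameter}

The parameter $\theta^*$ minimizes only an upper bound on $m$. Comparing it with other parameters point by point shows that nothing is lost in the limit.

\begin{proposition}
Under the assumptions of Theorem~\ref{main},
\begin{equation*}
\lim_{\gamma\to\infty}\frac{m(\theta^*)}{\inf_{0<\theta<1}m(\theta)}=1.
\end{equation*}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and let $\theta\in(0,1)$. Put $H=\sum_i\Lambda_i(X_i)$, so that $H\geq A$ on the event $S_N>\gamma$. We split this event into two parts. Where $H\leq(1+\delta)A$, the minmax property and the inequality $\theta-\theta^*<N/A$ give
\begin{equation*}
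\frac{L_{\theta^*}(X)}{L_\theta(X)}
=\frac{\sup_DL_{\theta^*}}{\sup_DL_\theta}\,e^{(\theta-\theta^*)(H-A)}\leq e^{N\delta}.
\end{equation*}
This part thus contributes at most $e^{N\delta}m(\theta)$ to $m(\theta^*)$. Where $H>(1+\delta)A$, we have
\begin{equation*}
T_{\theta^*}^2\leq(A/N)^{2N}e^{-2(1+\delta)(A-N)},
\end{equation*}
which also bounds the contribution of the second part. Since $m(\theta)\geq\alpha^2\geq e^{-2A}$, it follows that
\begin{equation*}
\frac{m(\theta^*)}{m(\theta)}\leq e^{N\delta}+(A/N)^{2N}e^{2N(1+\delta)-2\delta A}.
\end{equation*}
The right-hand side does not depend on $\theta$, and it tends to $e^{N\delta}$ because $A\geq\ell\to\infty$. The ratio in the statement is at least $1$, so letting $\delta\to0$ completes the proof.
\end{proof}

\section{Conclusion}

For a fixed number of independent positive RVs with densities and an unbounded sum, the asymptotic optimality of minmax hazard rate twisting follows from two facts. The joint tail at any point of the rare set is at most the probability of that set, and the minmax parameter has a worst-case likelihood ratio no larger than that of any constant parameter. The same two facts bound the number of simulation runs needed for small probabilities. They also show that, as the threshold grows, no other twisting parameter improves the second moment to first order.

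\end{document}
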